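# Optimal Rates of Value Iteration under Sensitive Optimality in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-iteration-type methods for average-reward MDPs are usually compared through their Bellman error, which does not reveal which of the many average-optimal policies a method selects. We ask how small the Bellman error can be if the greedy policies must eventually become $m$-discount optimal. For methods that average past Bellman updates with prescribed weights, the answer is $m\|h\|_\infty/k$, where $h$ is the optimal bias. The lower bound holds asymptotically on every fixed MDP, and a combination of relaxation and anchoring approaches its constant arbitrarily closely. Anchoring alone, with weights $c/(k+c)$, needs the constant $m+1$. Consequently, no averaging method has both an $\mathcal O(1/k)$ Bellman error and eventually Blackwell optimal greedy policies, although any slower rate permits Blackwell optimality.

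## 1 Introduction

Lee & Ryu (2025) showed that Anchored Value Iteration (Anc-VI) has the optimal worst-case Bellman error $\mathcal O(1/k)$ in weakly communicating MDPs. Their hard instance grows with $k$. On a fixed MDP the picture is different, since Relaxed Value Iteration (Rx-VI) converges linearly while the anchor keeps Anc-VI at the rate $1/k$. It is natural to ask whether this slow convergence buys anything, and whether it can be avoided without giving that up.

In this work, we show that the remaining Bellman error is what breaks ties between average-optimal policies. We determine exactly how much error each order of Veinott's sensitive optimality requires.

| Eventual greedy policies | Anc-VI | Anchoring with relaxation | Lower bound for all averaging methods |
|---|---|---|---|
| Bias optimal ($m=0$) | $1$ | $0$ | $0$ |
| $m$-discount optimal | $m+1$ | $m$ | $m$ |
| Blackwell optimal | $\infty$ | $\infty$ | $\infty$ |

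Table 1: Infimum of the constants $C$ for which the Bellman error is $(C+o(1))\|h\|_\infty/k$. The finite entries of the middle columns refer to anchor weights $c/(k+c)$.

### 1.1 Notation and preliminaries

**Average-reward MDPs.** An MDP has $n$ states, finitely many actions at each state, rewards $r(s,a)$, and transition rows $P_{sa}$. No chain structure is assumed unless stated. Policies are stationary and deterministic. A policy $\pi$ has rewards $r^\pi$ and transition matrix $\mathcal P^\pi$, whose Cesàro limit is $(\mathcal P^\pi)^\star$. The optimal average reward is $g^\star\in\mathbb R^n$.

**Value Iteration.** Given iterates $V^k$, write
$$Q^k(s,a)=r(s,a)+P_{sa}V^k,\qquad TV^k(s)=\max_aQ^k(s,a).$$
An action is *greedy* if it attains the maximum, and a policy is greedy if all its actions are. We take $V^0=0$. Another starting point amounts to replacing $r(s,a)$ by $r(s,a)+P_{sa}V^0-V^0(s)$, and the results then refer to these rewards.

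**Span methods and averaging methods.** A *span method* is an iteration
$$V^k=\sum_{i<k}M_{ki}\,TV^i\tag{1}$$
with real coefficients that do not depend on the MDP. This is the span condition of Lee & Ryu (2025) with prescribed coefficients. It is an *averaging method*, or Mann iteration, if $M_{ki}\ge0$ and $\sum_iM_{ki}\le1$. The weight left on $V^0$ is
$$\varepsilon_k=1-\sum_{i<k}M_{ki}.$$
Standard VI, Rx-VI, and Anc-VI are averaging methods for every choice of weights, also when restarted at prescribed times.

### 1.2 Prior works

**Sensitive optimality.** The hierarchy of criteria is due to Blackwell (1962) and Veinott (1969). Gaubert et al. (2025) bound the discount factors that guarantee each order, and Boone & Tuynman (2025) study identification from samples. Federgruen & Schweitzer (1984) solve the nested optimality equations with several coupled iterations.

**Discount factors tending to one.** With anchor $0$, Anc-VI is the scheme of Hordijk & Tijms (1975), who proved convergence of the centered iterates. Sladký (1974) related sensitive optimality to iterated sums of rewards, and van der Wal (1981) studied the corresponding successive approximations. The expansion behind our upper bounds comes from this line of work. For integer $c$, we regard the sufficiency part of Theorem 1 as essentially classical.

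**Rates and complexity lower bounds.** Worst-case bounds of order $1/k$ were obtained by Contreras & Cominetti (2023) for Mann iterations, and by Lee & Ryu (2025) and Zurek & Chen (2025) for MDPs. They do not restrict the rate on a fixed finite MDP. Indeed, Rx-VI and adaptively restarted Anc-VI converge linearly on each weakly communicating MDP (Zurek & Chen, 2026; see also Schweitzer & Federgruen, 1979). We know of no earlier lower bound on the Bellman error in terms of the order of optimality of the greedy policies.

### 1.3 Contribution

**Complexity lower bound.** Our main result, Theorem 5, shows that an averaging method with eventually $m$-discount optimal greedy policies has Bellman error at least $(m-o(1))\|h\|_\infty/k$ on every MDP. For general span methods with $m\ge1$, Theorem 4 rules out linear convergence on every MDP with $h\ne0$.

**Characterization of the optimal rate.** Theorem 1 gives the exact threshold for Anc-VI, and Theorem 2 treats Blackwell optimality. Theorem 3 shows that any positive amount of relaxation gains one order, which matches the lower bound.

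## 2 Performance measures

The *Bellman error* is $e^k=TV^k-V^k-g^\star$. The usual policy error $g^\star-g^\pi$ ignores transient rewards. For example, it does not distinguish collecting a one-time reward from postponing it forever.

For a finer measure, let $V_\gamma^\pi$ and $V_\gamma^\star$ be the $\gamma$-discounted value of $\pi$ and the optimal discounted value. For an integer $m\ge-1$, the policy $\pi$ is *$m$-discount optimal* if
$$\|V^\star_\gamma-V^\pi_\gamma\|_\infty=o\big((1-\gamma)^m\big)\qquad\text{as }\gamma\uparrow1.$$
The case $m=-1$ is average optimality, and $m=0$ is *bias optimality*. A policy is *Blackwell optimal* if $V_\gamma^\pi=V_\gamma^\star$ for all $\gamma$ near $1$.

**Fact 1** (Classical result; Puterman, 1994, Chapters 8 and 10). *A Blackwell optimal policy $\pi^\star$ exists, and a policy is Blackwell optimal if and only if it is $m$-discount optimal for every $m$. For small $\rho=(1-\gamma)/\gamma>0$, there is a convergent expansion*
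$$\gamma V_\gamma^\star=\sum_{j\ge-1}\rho^jy_j,\qquad y_{-1}=g^\star .$$

We call $h=y_0$ the *optimal bias*. Thus $V_\gamma^\star=g^\star/(1-\gamma)+h+o(1)$.

A method has **order $m$** if, on every MDP, all policies greedy for $V^k$ are $m$-discount optimal once $k$ is large enough. The threshold may depend on the MDP. A method has **order $\infty$** if it has every finite order. Since there are finitely many policies, its greedy policies are then eventually Blackwell optimal.

## 3 Anchored Value Iteration

With anchor $V^0=0$, Anchored Value Iteration is
$$V^k=(1-\lambda_k)TV^{k-1}.\tag{Anc-VI}$$
The following theorems determine its order. Their proofs are in Appendix B.

**Theorem 1.** *Let $m\ge0$ and $c>0$. Anc-VI with $\lambda_k=\frac{c}{k+c}$ has order $m$ if and only if $c>m+1$. If $c>1$, then $ke^k\to ch$ on every MDP.*

In particular, the schedule $\lambda_k=2/(k+2)$ of Lee & Ryu (2025) finds bias optimal policies, but need not find $1$-discount optimal ones. The schedule $1/(k+1)$ can fail to find bias optimal policies.

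Write $\Delta x_k=x_{k+1}-x_k$.

**Theorem 2.** *Let $c_k>0$ satisfy $c_k\to\infty$, $c_k=o(k)$, and $\Delta^ic_k=\mathcal O(c_k/k^i)$ for every $i\ge1$. Anc-VI with $\lambda_k=\frac{c_k}{k+c_k}$ has order $\infty$, and $ke^k/c_k\to h$ on every MDP.*

The assumptions hold for $c_k=F(\log k)$ whenever $F$ is positive, tends to infinity, and has bounded derivatives of every positive order. So $c_k$ may diverge arbitrarily slowly.

## 4 Relaxed Anchored Value Iteration

The counterexample in Theorem 1 uses periodicity, which relaxation removes. We therefore consider
$$V^k=(1-\lambda_k)\big(\theta V^{k-1}+(1-\theta)TV^{k-1}\big)\tag{RA-VI}$$
with $0<\theta<1$. Unrolling the recursion shows that this is an averaging method. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $m\ge0$, $c>m$, and $0<\theta<1$. RA-VI with $\lambda_k=\frac c{k+c}$ has order $m$, and on every MDP*
$$ke^k\to\frac{c}{1-\theta}\,h .$$

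## 5 Complexity lower bound

We now show that the Bellman errors above are necessary. The proofs are in Appendix D.

**Form of the Bellman error.** In Theorems 1–3, the Bellman error is asymptotically a multiple of $h$. The same is true for every span method of order $1$.

**Theorem 4.** *Consider a span method of order $1$. Then $\varepsilon_k>0$ for large $k$, and $e^k/\varepsilon_k\to h$ on every MDP. Furthermore, $\liminf_k\varepsilon_k^{1/k}\ge1$. In particular, the Bellman error does not converge linearly on any MDP with $h\neq0$.*

**Size of the Bellman error.** For averaging methods, we obtain the exact constant.

**Theorem 5.** *Consider an averaging method of order $m\ge1$. Then $\liminf_kk\varepsilon_k\ge m$, and on every MDP*
$$\liminf_{k\to\infty}\;k\,\|TV^k-V^k-g^\star\|_\infty\ \ge\ m\|h\|_\infty .$$

**Corollary 1.** *For every $m\ge0$ and every MDP,*
$$\inf\ \limsup_{k\to\infty}\,k\|e^k\|_\infty=m\|h\|_\infty,$$
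*where the infimum is over averaging methods of order $m$. Every averaging method of order $\infty$ satisfies $k\|e^k\|_\infty\to\infty$ on every MDP with $h\ne0$.*

*Proof.* Let $c\downarrow m$ and $\theta\downarrow0$ in Theorem 3, and apply Theorem 5. For the last claim, apply Theorem 5 with every $m$. ∎

The constant vanishes for $m=0$, but bias optimality still has a cost. Observe that $\varepsilon_k$ is the Bellman error on the two-state MDP that pays reward $1$ once and then stops.

**Proposition 1.** *Every averaging method of order $0$ satisfies $\sum_k\varepsilon_k=\infty$.*

**Discussion.** The proof of $\liminf k\varepsilon_k\ge m$ uses only deterministic unichain MDPs. Blackwell optimality is therefore incompatible with the $\mathcal O(1/k)$ rate even within that class.

The lower bounds concern one sequence $V^k$, with prescribed coefficients, that supplies both the Bellman error and the policy. They do not cover coefficients adapted to the MDP, or algorithms that compute the policy from a separate sequence.

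## 6 Conclusion

For averaging methods, each order of sensitive optimality beyond bias optimality costs exactly $\|h\|_\infty/k$ in Bellman error. Once these orders are required, sublinear convergence occurs on every MDP with nonzero bias.

One question left open is the optimal rate for span methods with negative coefficients, for which we only exclude linear convergence.

## Appendix A. Preliminaries

Implied constants may depend on the MDP and on the method. Set $y_{-2}=0$ and $v_\rho=\gamma V_\gamma^\star$. For $j\ge-1$, define
$$A_j(s,a)=\mathbb 1_{\{j=0\}}r(s,a)+P_{sa}y_j-y_j(s)-y_{j-1}(s).$$
For small $\rho$, the discounted Bellman equation gives
$$\sum_{j\ge-1}\rho^jA_j(s,a)=r(s,a)+P_{sa}v_\rho-(1+\rho)v_\rho(s)\le0,\tag{2}$$
with equality for $a=\pi^\star(s)$.

The *level* of $(s,a)$ is the least $j$ with $A_j(s,a)\ne0$, or $\infty$ if there is none. By (2), the first nonzero coefficient is negative, and $\pi^\star(s)$ has level $\infty$. Write $A_j^\pi(s)=A_j(s,\pi(s))$.

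**Lemma 1.** *If $A_j^\pi=0$ for $j\le m$ and $(\mathcal P^\pi)^\star A_{m+1}^\pi=0$, then $\pi$ is $m$-discount optimal.*

*Proof.* Let $R=((1+\rho)I-\mathcal P^\pi)^{-1}$. Then $\gamma V_\gamma^\pi=Rr^\pi$, and $\rho R\to(\mathcal P^\pi)^\star$ as $\rho\to0$. By (2),
$$\gamma V_\gamma^\pi-v_\rho=R\sum_j\rho^jA_j^\pi=\rho^m(\rho R)\big(A_{m+1}^\pi+\mathcal O(\rho)\big)=o(\rho^m).\qquad∎$$

Now consider Anc-VI. Define
$$w_k=\prod_{i=1}^k(1-\lambda_i)^{-1},\qquad B_{-1}(k)=\sum_{i<k}w_i,\qquad B_{j+1}=\Delta B_j,$$
so that $B_0=w$ and $w_{k+1}V^{k+1}=w_kTV^k$. For a fixed $N\ge1$, let
$$Z^k=w_kV^k-\sum_{j=-1}^NB_j(k)y_j,\qquad d^k=Z^{k+1}-Z^k.$$
The definition of $A_j$ gives
$$w_kQ^k(s,a)=\sum_{j=-1}^NB_j(k)\big(A_j(s,a)+y_j(s)+y_{j-1}(s)\big)+P_{sa}Z^k .$$
Using $B_j(k)+B_{j+1}(k)=B_j(k+1)$, we obtain
$$Z^{k+1}(s)=\max_a\Big\{\sum_{j=-1}^NB_j(k)A_j(s,a)+P_{sa}Z^k\Big\}-B_{N+1}(k)y_N(s),\tag{3}$$
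where the maximizers are exactly the greedy actions. Since $w_k(TV^k-V^k)=w_{k+1}V^{k+1}-w_kV^k$, we also have
$$w_ke^k=\sum_{j=0}^NB_{j+1}(k)y_j+d^k.\tag{4}$$

**Lemma 2.** *Suppose that $B_{-1},\dots,B_N$ are eventually positive and $B_{j+1}/B_j\to0$ for $-1\le j<N$. Then*
$$\|Z^k\|_\infty=\mathcal O\Big(1+\sum_{i<k}|B_{N+1}(i)|\Big).$$
*If $\|Z^k\|_\infty=o(B_j(k))$ for some $j\le N$, then for large $k$ no action of level at most $j$ is greedy.*

*Proof.* The sum in (3) is zero for actions of level above $N$, including $\pi^\star(s)$. For an action of level $l\le N$, it equals $(1+o(1))B_l(k)A_l(s,a)$, which is eventually negative. For large $k$, the maximum in (3) therefore has absolute value at most $\|Z^k\|_\infty$. This proves the first claim.

If $l\le j$, the expression in braces is smaller than that of $\pi^\star(s)$ by at least $(1+o(1))B_l(k)|A_l(s,a)|-2\|Z^k\|_\infty$. This is eventually positive. ∎

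## Appendix B. Omitted proofs in Section 3

### B.1 Proof of Theorem 1

**Sufficiency.** For $\lambda_k=c/(k+c)$, we have $w_k=\binom{k+c}{k}=\Theta(k^c)$. Direct computation gives, for $k\ge1$,
$$B_{-1}(k)=\frac{k\,w_k}{c+1},\qquad B_{j+1}(k)=\frac{c-j}{k+j+1}B_j(k).\tag{5}$$
Take $N=\lceil c\rceil$. For $j\le N$, $B_j(k)$ is positive and of order $k^{c-j}$. The sequence $B_{N+1}$ is zero if $c$ is an integer and absolutely summable otherwise. Lemma 2 then shows, for every $c>0$, that
$$\sup_k\|Z^k\|_\infty<\infty,\quad\text{and greedy actions eventually have level at least }N.\tag{6}$$

If $c>m+1$, then $N\ge m+2$, and Lemma 1 gives order $m$. If $c>1$, then $B_1(k)=cw_k/(k+1)\to\infty$, so (4) gives $w_ke^k=B_1(k)(h+o(1))$. Hence $ke^k\to ch$.

**Necessity.** Suppose $\alpha=m+1-c\ge0$. Consider a deterministic base MDP with a state $o$ and two actions there:

- *Wait* pays $-1/2$ and stays at $o$.
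- *Start* begins the reward sequence $1,-1,1,-1,\dots$, with no further choices.

Enlarge the state to record the last $m+1$ base rewards, each in $\{0,\pm1,-1/2\}$. If $\xi_t$ is the base reward at time $t$, let the actual reward be
$$r_t=\sum_{i=0}^{m+1}(-1)^i\binom{m+1}i\xi_{t-i}.$$
From $o$ with an all-zero record, discounted values are $(1-\gamma)^{m+1}$ times those of the base MDP. Starting has positive value, while waiting forever has value $-(1-\gamma)^m/2$. So waiting forever is not $m$-discount optimal.

Unrolling $w_{k+1}V^{k+1}=w_kTV^k$ shows that $w_kQ^k(s,a)$ is the maximum of $\sum_{t=0}^kw_{k-t}r_t$ over plans with first action $a$. Up to a term depending only on the initial record, this sum is $\sum_{t=0}^k\nu_{k-t}\xi_t$, where
$$\sum_j\nu_jz^j=(1-z)^{m+1}\sum_jw_jz^j=(1-z)^{\alpha-1}.$$
Let $f_j$ be the coefficients of $(1-z)^\alpha$. They are absolutely summable, and $\nu_k=\sum_{j\le k}f_j$ tends to $0$ or $1$.

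Starting immediately earns $G_k=\sum_{t=0}^k(-1)^t\nu_{k-t}$. Waiting once and then starting earns $G_{k-1}-\nu_k/2$. We have
$$G_k-G_{k-1}=(-1)^k\sum_{j\le k}(-1)^jf_j=(-1)^k\big(2^\alpha+o(1)\big).$$
For large odd $k$, waiting is thus the only greedy action at $o$, whatever the record. The greedy policy waits forever, so the method does not have order $m$. ∎

### B.2 Proof of Theorem 2

Let $\omega_k=w_{k+1}/w_k-1=c_{k+1}/(k+1)$. Then $\omega_k\to0$, $k\omega_k\to\infty$, and $\omega_{k+1}/\omega_k\to1$. The Leibniz rule for differences gives $\Delta^i\omega_k=\mathcal O(\omega_k/k^i)$.

The ratios $b_j=B_j/w$ satisfy $b_0=1$ and
$$b_{j+1}(k)=\omega_kb_j(k+1)+\Delta b_j(k).$$
Induction on $j$, using the Leibniz rule and $1/k=o(\omega_k)$, gives
$$\Delta^ib_j(k)=\mathcal O(\omega_k^j/k^i)\quad\text{for all }i\ge0,\qquad b_j(k)=(1+o(1))\,\omega_k^j .$$
Also $B_0/B_{-1}\to0$, since $w_{k-i}/w_k\to1$ for each fixed $i$. Thus Lemma 2 applies for every $N$.

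Since $B_N$ and $B_{N+1}=\Delta B_N$ are eventually positive, the bound of Lemma 2 telescopes to
$$\|Z^k\|_\infty=\mathcal O(B_N(k))=o(B_{N-1}(k)).$$
Greedy actions therefore eventually have level at least $N$. As $N$ is arbitrary, Lemma 1 gives order $\infty$. Finally, (4) with $N=2$ gives $e^k=\omega_k(h+o(1))$, and $k\omega_k/c_k\to1$. ∎

## Appendix C. Omitted proofs in Section 4

The key lemma improves the bound $d^k=\mathcal O(1)$ from (6). Its first step follows nearly maximal increments backward in time, an idea that goes back to Ishikawa (1976).

**Lemma 3.** *Suppose $P(s\,|\,s,a)>0$ for all $(s,a)$. For Anc-VI with $\lambda_k=c/(k+c)$ and $N=\lceil c\rceil$, we have $\|d^k\|_\infty=o(B_N(k))$.*

*Proof.* Let $\pi_k$ be greedy for $V^k$. By (6), for large $k$ we may restrict (3) to actions of level at least $N$. For these, the sum in (3) is $B_N(k)A_N(s,a)\le0$.

By (5), $\Delta B_N=B_{N+1}=\mathcal O(k^{c-N-1})$. Comparing (3) at times $k$ and $k+1$, we find $\eta_k=C_0k^{c-N-1}$ with $C_0>0$ such that, entrywise and for large $k$,
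$$\mathcal P^{\pi_k}d^k-\eta_k\le d^{k+1}\le\mathcal P^{\pi_{k+1}}d^k+\eta_k,\tag{7}$$
$$d^k\le\mathcal P^{\pi_k}Z^k-Z^k+\eta_k.\tag{8}$$
Note that $\eta_k$ decreases, $k\eta_k=\Theta(B_N(k))$, and $kB_N(k)\to\infty$.

*Step 1: upper bound.* Let $\mu_k=\max\{0,\max_sd^k(s)\}$, and let $p$ be the smallest positive transition probability. Fix a large $k$, and put $\eta=\eta_k$ and $\mu=\mu_k+n\eta$.

By (7), $d^t\le\mu$ for $k\le t\le k+n$. So $D^t=\mu+\eta-d^t\ge\eta$ in this range. If $t<k+n$ and $s'$ is a possible successor of $s$ under $\pi_{t+1}$, then (7) gives $D^{t+1}(s)\ge p(D^t(s')-\eta)$. Hence
$$D^t(s')\le\frac2p\,D^{t+1}(s).\tag{9}$$
By assumption, $s'=s$ is always allowed.

Let $s_n$ maximize $d^{k+n}$. For $j=n,\dots,1$, let $s_{j-1}$ maximize $Z^{k+j}$ among the possible successors of $s_j$ under $\pi_{k+j}$. Put $E=(2/p)^nD^{k+n}(s_n)$. By (9),
$$d^t(s_j)\ge\mu+\eta-E\qquad\text{for }k\le t\le k+j.$$
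Apply (8) at time $k+j$, and then use the bounds on $d^k,\dots,d^{k+j-1}$. This gives
$$\mu-E\le Z^{k+j}(s_{j-1})-Z^{k+j}(s_j)\le Z^k(s_{j-1})-Z^k(s_j)+jE .$$
If $\mu>(n+1)E$, then $Z^k(s_0)>\dots>Z^k(s_n)$, which is impossible with $n$ states. Thus, with $\Gamma=(n+1)(2/p)^n$,
$$\mu\le\Gamma\big(\mu+\eta-\max_sd^{k+n}(s)\big).$$
Rearranging gives $\mu_{k+n}\le(1-1/\Gamma)\mu_k+(n+1)\eta_k$. Since $\eta_{k+n}/\eta_k\to1$, we conclude that $\mu_k=\mathcal O(\eta_k)=o(B_N(k))$.

*Step 2: lower bound.* Fix $\kappa\in(0,1/2)$ and let $L=\lfloor\kappa k\rfloor$. For $k-L\le t<k$, the first inequality of (7) gives
$$\min_sd^t(s)\le\min_sd^k(s)+L\eta_{k-L}.$$
Bounding the other entries by Step 1, we get $\sum_sd^t(s)\le\min_sd^k(s)+C_1L\eta_k$ for large $k$, with $C_1$ independent of $\kappa$. Summing over these $L$ values of $t$ yields
$$\min_sd^k(s)\ge-\frac{2n\sup_t\|Z^t\|_\infty}{L}-C_1\kappa k\eta_k.$$
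Divide by $B_N(k)$, let $k\to\infty$, and then let $\kappa\to0$. ∎

**Proof of Theorem 3.** RA-VI is Anc-VI for the MDP with rewards $(1-\theta)r^\pi$ and transition matrices $\theta I+(1-\theta)\mathcal P^\pi$ (Schweitzer, 1971). This transformation preserves greedy actions and multiplies the Bellman error by $1-\theta$. In the expression $((1+\rho)I-\mathcal P^\pi)^{-1}r^\pi$, it replaces $\rho$ by $\rho/(1-\theta)$. It therefore preserves $h$ and $m$-discount optimality.

Work in the transformed MDP, where Lemma 3 applies. For large $k$ and any greedy $\pi$, (3) and (6) give
$$d^k=B_N(k)A_N^\pi+(\mathcal P^\pi-I)Z^k-B_{N+1}(k)y_N.$$
Multiply by $(\mathcal P^\pi)^\star$ and divide by $B_N(k)$. Lemma 3 and (5) give $(\mathcal P^\pi)^\star A_N^\pi=o(1)$. There are finitely many policies, so this vector is zero for every greedy $\pi$ once $k$ is large.

By (6) and Lemma 1, greedy policies are eventually $(N-1)$-discount optimal, and $N-1\ge m$. Finally, (4), (5), and Lemma 3 give $ke^k\to ch$ in the transformed MDP. Dividing by $1-\theta$ proves the stated limit. ∎

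## Appendix D. Omitted proofs in Section 5

### D.1 Proof of Theorem 4

Fix an MDP, a state $s$, and a number $b\ne-h(s)$. Add two states:

- The state $s_b$ has copies of the actions of $s$, with the same transitions and with rewards increased by $b$.
- The state $o$ has the same actions as $s_b$, and also an action *delay*, which pays $g^\star(s)$ and moves to $s_b$.

The iterates on the original states do not change.

Let $v=V_\gamma^\star(s)+b$. At $o$, the optimal discounted value of the copied actions minus that of delaying is
$$v-\big(g^\star(s)+\gamma v\big)=(1-\gamma)\big(h(s)+b+o(1)\big).$$
So a $1$-discount optimal policy delays if and only if $h(s)+b<0$.

By (1), $V^k(s_b)=V^k(s)+b(1-\varepsilon_k)$. The corresponding difference of $Q^k$-values is
$$\big(TV^k(s)+b\big)-\big(g^\star(s)+V^k(s_b)\big)=e^k(s)+b\varepsilon_k.$$
Since the method has order $1$, this eventually has the strict sign of $h(s)+b$. Taking $b=-h(s)\pm\delta$ gives
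$$|e^k(s)-\varepsilon_kh(s)|<\delta\varepsilon_k$$
for every $\delta>0$ and all large $k$. This proves $\varepsilon_k>0$ and $e^k/\varepsilon_k\to h$.

For the remaining claim, we use the following form of the Remez inequality.

**Fact 2** (Borwein & Erdélyi, 1995, Section 5.1). *Let $0<\sigma<1$. If a real polynomial $q$ of degree at most $k$ satisfies $|q|\le1$ on a subset of $[0,1]$ of measure at least $1-\sigma$, then $|q|\le\big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\big)^k$ on $[0,1]$.*

Consider a state that pays $1$, stays with probability $z<1$, and otherwise moves to an absorbing state with zero reward. Its bias is $1/(1-z)$. Its iterate $V^k(s)$ is a polynomial in $z$ of degree less than $k$. So its Bellman error $q_k(z)=1-(1-z)V^k(s)$ is a polynomial of degree at most $k$ with $q_k(1)=1$.

We have shown that $q_k(z)/\varepsilon_k\to1/(1-z)$ for each $z\in[0,1)$. Hence the closed sets
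$$\{z\in[0,1-\sigma/2]:\ |q_k(z)|\le4\varepsilon_k/\sigma\text{ for all }k\ge K\}$$
increase to $[0,1-\sigma/2]$ as $K\to\infty$. One of them has measure at least $1-\sigma$. For large $k$, Fact 2 gives
$$1\le\frac{4\varepsilon_k}\sigma\Big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big)^k.$$
Take $k$-th roots, let $k\to\infty$, and then let $\sigma\to0$. ∎

### D.2 Proof of Theorem 5

Set $M_{ki}=0$ for $i\ge k$, and let $M$ act on sequences by $(M\phi)(k)=\sum_iM_{ki}\phi(i)$. With $\mathbf 1$ the constant sequence, define
$$u_j=(I-M)^j\mathbf 1,\qquad J_K(k)=\sum_{i<K}M_{ki}.$$
Thus $u_0=\mathbf 1$ and $u_1=\varepsilon$, while $J_K$ is the weight placed on the first $K$ Bellman updates. Since $M$ is strictly lower triangular,
$$(M^K\mathbf 1)(k)=0\qquad\text{for }k<K.\tag{10}$$

The first lemma offers a loan whose repayment the first $K$ updates cannot see.

**Lemma 4.** *Consider an averaging method of order $m$. For every $K\ge1$, $\delta>0$, and $0\le j\le m+1$,*
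$$0\le J_K(k)<\delta\,u_j(k)\qquad\text{for all large }k.$$

*Proof.* Let $\ell=K+m+3$. Construct a deterministic MDP with choices only at two states $o$ and $x$:

- At $o$, action $a_1$ follows a route of $\ell$ steps back to $o$, paying $\delta(-1)^t\binom jt$ at step $t=0,\dots,\ell-1$.
- At $o$, action $a_2$ pays $0$ and moves to $x$.
- At $x$, there are two routes of $\ell-1$ steps to $o$. One pays nothing. The other, the loan, pays $1$ at its step $0$, pays $-2$ at its step $K$, and pays nothing otherwise.

This MDP is unichain. A policy choosing $a_1$ has discounted value
$$\frac{\delta(1-\gamma)^j}{1-\gamma^\ell}\ge\frac\delta\ell(1-\gamma)^m$$
at $o$. A policy choosing $a_2$ has value at most $0$ there once $2\gamma^K\ge1$, so it is not $m$-discount optimal. Hence $Q^k(o,a_2)<Q^k(o,a_1)$ for large $k$.

Let $\tau(k)=TV^k(o)$. Consider a route of $L$ steps to $o$ with rewards $r_0,\dots,r_{L-1}$. By (1) and induction on $L$, the $Q^k$-value of its first action, as a sequence in $k$, is $\sum_tr_tM^t\mathbf 1+M^L\tau$. Therefore
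$$Q^k(o,a_1)=\delta u_j(k)+(M^\ell\tau)(k).$$
By the same formula and (10),
$$TV^k(x)=(M^{\ell-1}\tau)(k)+\max\{0,\,1-2(M^K\mathbf 1)(k)\}\ge(M^{\ell-1}\tau)(k)+\mathbb 1_{\{k<K\}}.$$
Since $M\ge0$, it follows that
$$Q^k(o,a_2)=V^k(x)\ge(M^\ell\tau)(k)+J_K(k).$$
The terms $M^\ell\tau$ cancel in the comparison, which proves the claim. ∎

In particular, $u_0,\dots,u_{m+1}$ are eventually positive. The second lemma turns this positivity into a rate.

**Lemma 5.** *For an averaging method of order $m$ and $0\le j\le m$,*
$$\liminf_{k\to\infty}\frac{k\,u_{j+1}(k)}{u_j(k)}\ge m-j .$$

*Proof.* We use downward induction on $j$. The case $j=m$ follows from positivity. Let $j<m$, assume the claim for $j+1$, and fix $0<\beta<m-j$. Define
$$\phi(k)=k\,u_{j+1}(k)-\beta u_j(k).$$
Choose $K\ge1$ such that $u_j,u_{j+1},u_{j+2}$ are positive on $[K,\infty)$. Let $\Lambda$ bound $|u_{j+1}|$ and $|\phi|$ on $[0,K)$.

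For $i<k$, the product $(k-1-i)u_{j+1}(i)$ is nonnegative if $i\ge K$, and at least $-\Lambda k$ if $i<K$. Hence
$$\sum_iM_{ki}\,i\,u_{j+1}(i)\le(k-1)(Mu_{j+1})(k)+\Lambda kJ_K(k).$$
Substituting $Mu_{j+1}=u_{j+1}-u_{j+2}$ and $(I-M)u_j=u_{j+1}$, we obtain
$$\big((I-M)\phi\big)(k)\ge(k-1)u_{j+2}(k)-\Lambda kJ_K(k)-(\beta-1)u_{j+1}(k).$$
By Lemma 4, $J_K=o(u_{j+2})$, so the right side equals
$$(1-o(1))\,k\,u_{j+2}(k)-(\beta-1)u_{j+1}(k).$$
This is eventually positive by the induction hypothesis, because $\beta-1<m-j-1$. We can therefore choose $K'>K$ such that
$$(I-M)\phi\ge0\quad\text{and}\quad u_{j+2}\ge2\Lambda J_K\qquad\text{on }[K',\infty).$$

Next choose $C\ge1$ such that $\psi=\phi+Cu_{j+1}$ is nonnegative on the finite range $[K,K')$. If $k\ge K'$ and $\psi\ge0$ on $[K,k)$, then
$$\begin{aligned}\psi(k)&=\big((I-M)\phi\big)(k)+Cu_{j+2}(k)+(M\psi)(k)\\&\ge2C\Lambda J_K(k)-(1+C)\Lambda J_K(k)\ \ge\ 0 .\end{aligned}$$
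By induction on $k$, we have $(k+C)u_{j+1}(k)\ge\beta u_j(k)$ for all $k\ge K$. Let $k\to\infty$ and then $\beta\uparrow m-j$. ∎

**Proof of Theorem 5.** Lemma 5 with $j=0$ gives $\liminf_kk\varepsilon_k\ge m$. Since $m\ge1$, Theorem 4 gives $\|e^k\|_\infty=\varepsilon_k(\|h\|_\infty+o(1))$ on every MDP. Together these prove the bound when $h\neq0$, and it is trivial when $h=0$. ∎

### D.3 Proof of Proposition 1

Suppose $\sum_{i\ge K}\varepsilon_i<1/2$ for some $K\ge1$. Consider the following deterministic MDP, in which stopping means entering an absorbing state with zero reward:

- At $o$, either collect $1/2$ and stop, or move to $x$ with reward $0$.
- At $x$, either stay with reward $0$, or take a loan that pays $1$ now, pays $-2$ after $K$ steps, and then stops.

For $\gamma$ near $1$, we have $V_\gamma^\star(x)=0$. So moving to $x$ is not bias optimal.

By (10), the loan gives $TV^k(x)\ge1$ for $k<K$. Staying gives $TV^k(x)\ge V^k(x)$ for all $k$. Induction with (1) then yields, for $k\ge K$,
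$$V^k(x)\ge\prod_{i=K}^k(1-\varepsilon_i)\ge1-\sum_{i=K}^k\varepsilon_i>\frac12 .$$
Moving to $x$ is thus greedy for all $k\ge K$, and the method does not have order $0$. ∎
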